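\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Icrit}{\mathbf{I}}
\DeclareMathOperator{\jac}{\mathsf{jac}}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Complexity of Gr\"obner Bases of Generic Critical Point
Ideals: Bounds Almost Linear in the Algebraic Degree}
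\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $q,f_1,\ldots,f_p\in\Q[X_1,\ldots,X_n]$ be generic polynomials of
prescribed degrees, the largest of which is $D$, and let $\delta$ be the
number of complex critical points of $q$ on $f_1=\dots=f_p=0$. Spaenlehauer
bounded the arithmetic cost of a lexicographical Gr\"obner basis of the ideal
of these points by $\delta^{O(\log A/\log G)}$, where $A$ and $G$ are two
means formed from the degrees. Later algorithms are at least quadratic in
$\delta$. We lower the exponent of $\delta$ to $1+\eps$. For every $\eps>0$, a
deterministic algorithm computes this basis with
$$\min\{n^{C}(N\delta)^{1+\eps},\ C^{n}(N+\delta)^{1+\eps}\}$$
operations in $\Q$, where $N=\binom{n+D}{n}$ and $C$ depends only on $\eps$.
When all the constraints have degree $D\geq3$, the cost is
$O(\delta^{1+\eps})$, uniformly in $n$, $p$ and $D$. For generic quadratic
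programs it is $n^{C}\delta^{1+\eps}$. The output has $n\delta$ coefficients,
so the exponent of $\delta$ is optimal up to $\eps$. The proof builds a
homotopy whose last fiber can be recovered from very short power series
expansions of its branches.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Fix integers $1\leq p<n$ and degrees $d_0\geq1$ and $d_1,\ldots,d_p\geq2$. Let
$q$ and $\F=(f_1,\ldots,f_p)$ be polynomials of these degrees in
$\Q[X_1,\ldots,X_n]$. We write $\Icrit(q,\F)$ for the ideal generated by $\F$
together with the $(p+1)$-minors of the Jacobian matrix $\jac(q,\F)$. For
generic coefficients, its zeros are the critical points of $q$ on the variety
$\F=0$. Nie and Ranestad \cite[Thm.~2.2]{NR} showed that their number is
$$\delta=d_1\cdots d_p\sum_{i_0+\dots+i_p=n-p}(d_0-1)^{i_0}\cdots(d_p-1)^{i_p}.$$
The reduced lexicographical Gr\"obner basis of $\Icrit(q,\F)$ then has the form
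$$X_1-\varphi_1(X_n),\ \ldots,\ X_{n-1}-\varphi_{n-1}(X_n),\ \chi(X_n),
\qquad \deg\varphi_i<\deg\chi=\delta .$$
Exact methods in polynomial optimization and in real algebraic geometry start
from such a parametrization.

Put $D=\max_i d_i$ and $N=\binom{n+D}{n}$. The input has between $N$ and $nN$
coefficients, and the output is described by $n\delta$ coefficients. We ask
how close to these sizes the number of arithmetic operations can be brought.

\subsection{Main results}

Let $A$ and $G$ be the arithmetic and geometric means of the $n$ numbers
$d_1,\ldots,d_p,D-1,\ldots,D-1$. Spaenlehauer \cite[Thm.~1.1]{Spa} obtained
the bound $\delta^{O(\log A/\log G)}$ for generic systems. The best later
bounds that we know are randomized. They are at least quadratic in $\delta$,
and are multiplied by the cost of evaluating the input \cite{SSp,SSc,HSSV}.
Our main result is the following.

\begin{theorem}\label{thm:main}
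For every $\eps>0$ there are a constant $C$ and a deterministic algorithm with
the following property. For all $n,p,d_0,\ldots,d_p$ as above and for a
generic system $(q,\F)$ of these degrees, it computes the reduced
lexicographical Gr\"obner basis of $\Icrit(q,\F)$ with at most
$$\min\left\{n^{C}(N\delta)^{1+\eps},\ C^{n}(N+\delta)^{1+\eps}\right\}$$
arithmetic operations in $\Q$.
\end{theorem}

For $D\geq3$ we have $A\geq G\geq 2$, $\delta\geq G^n$ and $D\leq nA$. Hence
$N\leq(3+3A)^n\leq\delta^{O(\log A/\log G)}$, and Theorem~\ref{thm:main}
implies the bound of \cite{Spa}. In most ranges of the parameters, it is
almost linear in the size of the input and of the output.

\begin{corollary}\label{cor:main}
For every $\eps>0$ there is a constant $C$ such that, for generic $(q,\F)$,
the basis can be computed within the following numbers of operations in $\Q$.
The implied constants depend only on $\eps$.
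\begin{enumerate}
\item[(a)] $O(\delta^{1+\eps})$ if $d_1=\dots=d_p=D\geq3$, or if
$3\leq D\leq n/C$;
\item[(b)] $n^{C}\delta^{1+\eps}$ if $D=2$;
\item[(c)] $O((N+\delta)^{1+\eps})$ if $D\geq Cn$, or if $G\geq C$;
\item[(d)] $O((2D-1)^{(1+\eps)n})$ in all cases.
\end{enumerate}
\end{corollary}

Part (d) replaces the bound $D^{O(n)}$ of \cite{Spa}. Parts (a)--(c) leave out
only unbalanced degree sequences with $n/C<D<Cn$ and $G<C$. For these we do
not reach $(N+\delta)^{1+\eps}$, although the bound is still almost linear in
$N$ and in $\delta$ separately.

Genericity is used only to ensure that the ideal is radical and that three
explicit conditions hold (Section~\ref{sec:gen}). Under these conditions, an
input given by a straight-line program of length $L$ is handled with
$(nD)^{C}L\,\delta^{1+\eps}$ operations (Proposition~\ref{prop:A}).

As in \cite{Spa}, operations in $\Q$ have unit cost, and we make no claim on
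bit complexity. Unlike \cite{Spa}, we design a new algorithm, so our bounds
say nothing about $F_4$, $F_5$ or FGLM. The constant $C$ is large, and we have
not implemented the algorithm.

\subsection{Roadmap of the proof}

A symbolic homotopy joins a start system at $t=0$ to the target system at
$t=1$. The usual algorithms expand about $\delta$ branches to a precision of
about $\delta$, which is why they are quadratic. For fixed $D$, we need only
precision $n^{O(1)}\delta^{\eps}$.

Consider a function on the homotopy curve whose only poles lie over $t=\infty$
and have small order. Its trace is a polynomial in $t$ of small degree. A
short expansion at $t=0$ therefore gives the sum of its values at $t=1$. We
need such sums for powers with exponents up to about $\delta$, and these
powers have poles of large order. Suppose, however, that any values at $t=0$
can be interpolated by a function $I$ with poles of small order. If $I$
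interpolates $h$, then $(h-(1-t)I)/t$ has the same values as $h$ at $t=1$, and
poles of smaller order. Section~\ref{sec:transport} turns this remark into an
algorithm.

The main difficulty is to find a homotopy that carries enough such functions.
In the usual homotopies, the coordinates have poles over exponentially many
values of $t$. Raising the degrees of the start system removes these poles,
but multiplies the number of branches by a factor exponential in $n$. We add
instead a \emph{constant} number $k$ of unknowns $v_1,\ldots,v_k$, and we
control the poles of these unknowns only. The number of branches becomes
$\binom{n+k}{k}\delta$. We also arrange that the first-order terms of $v$ at
$t=0$ are hash values of the start points. Interpolation then takes place on
grids of bounded dimension with about $\delta^{1+\eps}$ nodes.

This construction loses a factor $D^{O(1)}$, which is $O(N^\eps)$ unless $n$
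is bounded. For bounded $n$, raising the degrees is affordable.

\subsection{Related works}

The Gr\"obner basis analysis of critical points was carried out in \cite{FSS}
for equal degrees and in \cite{Spa} for mixed degrees. Gopalakrishnan, Neiger
and Safey El Din \cite{GNS} refined it by avoiding reductions to zero. These
methods rest on linear algebra with Macaulay matrices.

Geometric resolution \cite{GLS} and symbolic homotopies \cite{JMSW} give
smaller exponents. For critical points, Safey El Din and Spaenlehauer
\cite{SSp} obtain a cost softly quadratic in a degree bound, linear in $L$,
and polynomial in $n$ and $D$. The algorithm of Safey El Din and Schost
\cite{SSc} is quadratic in a multihomogeneous B\'ezout number. The closest
work to ours is that of Hauenstein, Safey El Din, Schost and Vu
\cite[Thm.~3]{HSSV}, who treat determinantal systems with mixed row degrees.
Their bound contains the factor $L\delta\delta'$, where $\delta'>\delta$ is
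obtained from $\delta$ by adding one to each degree. These three papers need
weaker assumptions on the input than we do.

For generic dense square systems, van der Hoeven and Lecerf \cite{HL} reach a
nearly quadratic cost over finite fields. Over $\Q$ their bit cost is nearly
linear in the expected bit size of the output, which is itself quadratic in
the number of solutions. For two variables over a finite field, almost linear
bit costs are proved in \cite{HL2,Vil}.

We borrow several ideas. Parametrizations are recovered from traces as in
\cite{Rou,BSS}, and traces of powers are computed by transposition as in
\cite{Sho}. High powers are split by the inverse Kronecker substitution of
Kedlaya and Umans \cite{KU}. The step that lowers pole orders is an analogue
of Montgomery's reduction \cite{Mon}. The start system combines the classical
band matrix, products of linear forms \cite{MS}, and weights as in polyhedral
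homotopies \cite{HS}. Deformations by pure powers, possibly of higher degree,
are classical \cite{Can,BPR}. The hashing follows \cite{CW}.

We also need almost linear multivariate multipoint evaluation in
characteristic zero. The algorithm of \cite{KU} works over finite rings; see
\cite{NSSV} for recent algebraic bounds on the related problem of modular
composition. We therefore include a proof. This statement is only a tool here,
and we claim no priority for it.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notations, the genericity conditions and
the complexity model. Section~\ref{sec:hom} constructs the homotopies and
proves the main results. Section~\ref{sec:eval} contains the proof of the
evaluation bound.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

Put $m=n-p$, and let $h_m$ be the complete symmetric polynomial of degree $m$.
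We attach to $(q,\F)$ a matrix $M$ with rows $0,\ldots,r$ and columns
$1,\ldots,m+r$.

If $d_0\geq2$, then $M=\jac(q,\F)$ and $r=p$. If $d_0=1$, the gradient of $q$
is a nonzero constant vector. We turn it into $(0,\ldots,0,1)$ by constant
column operations, delete this row and the last column, and put $r=p-1$. The
ideal of maximal minors is unchanged.

In both cases we sort the rows so that their degrees satisfy
$1\leq a_0\leq\dots\leq a_r<D$. Then
$$m+r\leq n,\qquad \delta=d_1\cdots d_p\,h_m(a_0,\ldots,a_r).$$
The \emph{Lagrange system} consists of the $n+r$ equations
\begin{equation}\label{eq:lag}
\F(\xi)=0,\qquad \lambda M(\xi)=0,\qquad(\xi,\lambda)\in\C^n\times\PP^r .
\end{equation}
Let $Z$ be the set of the points $\xi$ that occur in its solutions. We write
$f_i^h$ and $M^h$ for the homogenizations in $x=(x_0,\ldots,x_n)$, of degree
$d_i$ for $f_i$ and of degree $a_i$ for row $i$ of $M$.

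We use the linear forms
$$y_0=\sum_{i=0}^n x_i,\qquad y_1=x_0,\qquad y_2=x_n,\qquad
y_j=\sum_{i=0}^n j^ix_i\quad(j\geq3).$$
Any $n+1$ of them are linearly independent, by Vandermonde's determinant.

A solution of a square system is \emph{nonsingular} if the Jacobian matrix is
invertible there. The valuation of a vector is the least valuation of its
entries.

\subsection{Genericity}\label{sec:gen}

A property is \emph{generic} if it holds on a dense Zariski open subset of the
space of coefficients. Let $k\geq2$ be an integer, which will depend only on
$\eps$. We use three conditions.
\begin{enumerate}
\item[(H1)] There is no $x\neq0$ with $x_0=0$, $\F^h(x)=0$ and
$\operatorname{rank}M^h(x)\leq r$.
\item[(H2)] Every solution of \eqref{eq:lag} is nonsingular.
\item[(H3)] The coordinate $X_n$ separates the points of $Z$, and
$y_j(1,\xi)\neq0$ for all $\xi\in Z$ and $0\leq j\leq k$.
\end{enumerate}
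By (H2), $Z$ is finite and each $\xi\in Z$ determines its $\lambda$.

\begin{lemma}\label{lem:gen}
For generic $(q,\F)$, conditions (H1)--(H3) hold and $\Icrit(q,\F)$ is the
vanishing ideal of $Z$.
\end{lemma}

\begin{proof}
By \cite[Lemma~2.1]{Spa}, the critical point ideal of generic forms of degrees
$d_0,\ldots,d_p$ vanishes only at the origin. This is (H1).

For generic $\F$, the matrix $\jac(\F)$ has rank $p$ on $V=\{\F=0\}$. The
scheme \eqref{eq:lag} is then isomorphic to the scheme given by $\F=0$ and
$\nabla q+\sum_i\lambda_i\nabla f_i=0$. Where a given $p$-minor of $\jac(\F)$
is invertible, $p$ of these equations determine the $\lambda_i$. The other
$n-p$ then generate the ideal of $(p+1)$-minors. So this scheme is also
isomorphic to the one defined by $\Icrit(q,\F)$.

It is a fiber of a morphism $V\times\C^p\to\C^n$ between smooth varieties of
dimension $n$, and the linear part of $q$ chooses the fiber. By generic
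smoothness it is generically finite and reduced. This gives (H2) and the last
assertion.

These properties are invariant under affine changes of coordinates. A general
affine change of any system that has them also satisfies (H3). The systems
with all the properties thus form a dense constructible set, which contains a
dense open set.
\end{proof}

\subsection{Complexity model}

We count the operations $+,-,\times,\div$ and the zero tests in $\Q$. The
following tasks take a number of operations that is linear up to logarithmic
factors: products of univariate polynomials over any commutative ring
\cite{CK}; univariate interpolation and modular inversion over $\Q$ \cite{GG};
and the recovery of a monic polynomial over $\Q$ from the power sums of its
roots \cite{BFSS}.

\begin{proposition}\label{prop:eval}
For every $\eps>0$ there is a constant $C$ such that the following holds for
every commutative $\Q$-algebra $\cR$ and all points
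$\zeta_1,\ldots,\zeta_P\in\cR^s$.
\begin{enumerate}
\item[(i)] A polynomial over $\cR$ with partial degrees less than $\beta$ can
be evaluated at these points with $C^s(\beta^s+P)^{1+\eps}$ ring operations.
\item[(ii)] Given $w_1,\ldots,w_P\in\cR$, the sums $\sum_iw_i\zeta_i^\alpha$
for all $\alpha\in\{0,\ldots,\beta-1\}^s$ can be computed within the same
bound.
\item[(iii)] A polynomial of total degree at most $D$ can be evaluated at
these points with $C^s(\binom{s+D}{s}+P)^{1+\eps}$ ring operations.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:eval}.
\end{proof}

It suffices to compute certain sums over $Z$, by the following standard fact
\cite{Rou,BSS}.

\begin{lemma}\label{lem:sums}
Assume that $Z$ is finite and separated by $X_n$. Suppose we know
$\sum_{\xi\in Z}\xi_n^j$ for $0\leq j\leq|Z|$, and
$\sum_{\xi\in Z}\xi_\iota\xi_n^j$ for $0\leq j<|Z|$ and $1\leq\iota<n$. Then
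the reduced lexicographical basis of the vanishing ideal of $Z$ can be
computed with $O(n|Z|^{1+\eps})$ operations.
\end{lemma}

\begin{proof}
The first sums give $\chi(T)=\prod_\xi(T-\xi_n)$. The others are the first
coefficients of the expansion at infinity of
$\sum_\xi\xi_\iota/(T-\xi_n)=\psi_\iota(T)/\chi(T)$, so one product gives
$\psi_\iota$. Then $\varphi_\iota=\psi_\iota/\chi'\bmod\chi$.
\end{proof}

\subsection{Counting isolated solutions}

\begin{lemma}\label{lem:bez}
Let $Y$ be a smooth projective variety of dimension $s+m$ over an
algebraically closed field, with a globally generated line bundle $\cL$. Let
$g_i$ be a section of $\cL^{e_i}$, with $e_i\geq1$, for $1\leq i\leq s$. Let
$\Theta$ be an $(r+1)\times(m+r)$ matrix whose row $i$ consists of sections of
$\cL^{a_i}$. Then the system $g=0$, $\lambda\Theta=0$ has at most
$$(\cL^{s+m})\,e_1\cdots e_s\,h_m(a_0,\ldots,a_r)$$
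isolated solutions, where $(\cL^{s+m})$ is the top self-intersection number.
\end{lemma}

\begin{proof}
The system lives on the bundle of lines in $\bigoplus_i\cL^{-a_i}$. Each entry
of $\lambda\Theta$ is a section of $\cO(1)$, which is globally generated. For
globally generated line bundles, the intersection number bounds the number of
isolated common zeros \cite[\S12.2]{Ful}. The push-forward of
$c_1(\cO(1))^{m+r}$ to $Y$ is the part of degree $m$ of
$\prod_i(1-a_ic_1(\cL))^{-1}$ \cite[\S\S3.1--3.2]{Ful}. This part is
$h_m(a_0,\ldots,a_r)\,c_1(\cL)^m$.
\end{proof}

\section{Homotopies at low precision}\label{sec:hom}

\subsection{From short expansions to power sums}\label{sec:transport}

Let $\cA$ be a reduced commutative $\Q(t)$-algebra of finite dimension
$\Delta$. A \emph{branch at} $t_0\in\C\cup\{\infty\}$ is a
$\Q(t)$-homomorphism from $\cA$ to the field of complex Puiseux series in
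$t-t_0$, or in $1/t$ if $t_0=\infty$. There are $\Delta$ branches at each
$t_0$. On a branch, each $h\in\cA$ has a valuation $\nu(h)$. If $\nu(h)\geq0$,
its constant term is called its \emph{value}.

Let $\cO\subset\cA$ be the ring of elements with $\nu\geq0$ on all branches at
all finite $t_0$. Let $\cO_\beta\subset\cO$ consist of those that also satisfy
$\nu\geq-\beta$ on all branches at $\infty$. We have
$\cO_\beta\cO_{\beta'}\subset\cO_{\beta+\beta'}$.

The characteristic polynomial of $h\in\cO$ has coefficients in $\Q[t]$. Its
roots for $t=1$ are the values of $h$ on the branches at $1$. If
$h\in\cO_\beta$, then $\Tr(h)$ has degree at most $\beta$.

We assume that all the branches at $0$ map $\cA$ into $\Q((t))$. The
\emph{expansion} of $h\in\cO$ at precision $\Pi$ is the vector of its $\Delta$
images in $\Q[t]/(t^\Pi)$.

\begin{proposition}\label{prop:transport}
Let $\kappa,k,\rho$ be positive integers. There is an explicit integer
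$\Pi=O_\kappa(k\rho\Delta^{1/\kappa})$ with the following property. Suppose
that we are given:
\begin{enumerate}
\item[(T1)] an interpolation procedure which, for any vector in $\Q^\Delta$,
returns the expansion at precision $\Pi$ of an element of $\cO_\rho$ having
these values on the branches at $0$;
\item[(T2)] the expansions at precision $\Pi$ of elements
$v_1,\ldots,v_k,z,z'\in\cO_\rho$.
\end{enumerate}
Call a branch at $1$ \emph{selected} if $v_1,\ldots,v_k$ all have value $0$ on
it. Assume that $\nu(z)\geq1$ and $\nu(z')\geq1$ on each selected branch
$\mathfrak b$, and let $u_{\mathfrak b}$ and $u'_{\mathfrak b}$ be the values
of $z/(1-t)$ and $z'/(1-t)$ there. Then the sums
$$\sum_{\mathfrak b\ \mathrm{selected}}u_{\mathfrak b}^j,\qquad
\sum_{\mathfrak b\ \mathrm{selected}}u'_{\mathfrak b}u_{\mathfrak b}^j
\qquad(0\leq j\leq\Delta)$$
can be computed with at most $\Pi$ interpolations and
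$O_\kappa(\Pi^3\Delta^{1+1/\kappa})$ further operations.
\end{proposition}

\begin{proof}
Let $b$ be the least power of two with $b^\kappa>\Delta$, so that
$b\leq2\Delta^{1/\kappa}$. Put
$$\rho'=(2k\kappa b+1)\rho,\qquad \Pi=4\rho'+1 .$$
Write $h\sim h'$ if $h-h'\in(1-t)\cO$. Such elements have the same values at
$1$. We represent all elements by their expansions, and check the precision at
the end.

\emph{Step 1: reduction.} Let $h\in\cO_\beta$ for an integer $\beta>\rho$. Let
$I\in\cO_\rho$ interpolate the values of $h$ at $0$, and put
$$h'=\frac{h-(1-t)I}{t}.$$
The numerator lies in $\cO_\beta$, and its images at $0$ lie in $t\,\Q[[t]]$.
Hence $h'\in\cO_{\beta-1}$, and $h'\sim th'\sim h$. This \emph{reduction} uses
one interpolation and loses one unit of precision.

\emph{Step 2: powers.} Let $h\in\cO_\rho$. A squaring followed by $\rho$
reductions gives an element of $\cO_\rho$ equivalent to $h^2$. Repeating this
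at most $\kappa\log_2b$ times, we find $h_0,\ldots,h_{\kappa-1}\in\cO_\rho$
with $h_i\sim h^{b^i}$. For $j=\sum_{i<\kappa}j_ib^i$ with $0\leq j_i<b$, put
$$h^{[j]}=\prod_ih_i^{j_i}\in\cO_{\kappa b\rho},\qquad
\text{so that } h^{[j]}\sim h^j .$$
The expansions of $(h_0,\ldots,h_{\kappa-1})$ form $\Delta$ points with
$\kappa$ coordinates in a ring of truncated series. Proposition~\ref{prop:eval}
performs each of the following tasks with
$O_\kappa(\Pi^2\Delta^{1+1/\kappa})$ operations.
\begin{itemize}
\item Given rational numbers $P_j$, compute $\sum_jP_jh^{[j]}$. This is part
(i).
\item Given $w\in\cO_{\rho'}$, compute the truncations of all the
$\Tr(wh^{[j]})$. This is part (ii).
\end{itemize}
These traces are polynomials of degree at most $2\rho'$. They are known
exactly if the precision exceeds $2\rho'$. Putting $t=1$ then gives, for every
$j\leq\Delta$, the sum of the values of $wh^j$ over all the branches at $1$.

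\emph{Step 3: selection.} Apply Step 2 with $h=v_i$ and $w=1$. The resulting
power sums give the characteristic polynomial $\chi_i(T)$ of $v_i$ at $t=1$.
Write $\chi_i=T^{o_i}\tilde\chi_i$ with $\tilde\chi_i(0)\neq0$. By Step 2,
compute $e_i\in\cO_{\kappa b\rho}$ with
$e_i\sim\tilde\chi_i(v_i)/\tilde\chi_i(0)$.

Consider a branch at $1$. If $v_i$ has value $0$ on it, then $e_i$ has value
$1$. Otherwise $\nu(v_i)=0$. Since $\chi_i(v_i)\sim0$ by the Cayley--Hamilton
theorem, we get $\nu(\tilde\chi_i(v_i))\geq1$, and so $\nu(e_i)\geq1$. This
holds even on ramified branches.

Thus $e=e_1\cdots e_k$ has value $1$ on the selected branches, and valuation
at least $1$ on the other branches at $1$.

\emph{Step 4: the sums.} The elements $u=e^2z/(1-t)$ and $u'=e^2z'/(1-t)$ lie
in $\cO_{\rho'}$. Their values are $u_{\mathfrak b}$ and $u'_{\mathfrak b}$ on
the selected branches, and $0$ on the other branches at $1$. Reduce $u$ to an
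element $h\in\cO_\rho$, and apply Step 2 with $w=e$ and with $w=u'$. This
gives the required sums.

The total number of reductions is at most
$(k+1)\kappa\rho\log_2b+\rho'\leq2\rho'$. The precision therefore always
exceeds $2\rho'$. Besides the reductions, we used $O(\Pi)$ products of
expansions, $O(k)$ calls to Proposition~\ref{prop:eval}, and $k$ conversions
from power sums. Since $k\leq\Pi$, the cost is as stated.
\end{proof}

\subsection{A determinantal start system}\label{sec:start}

This section applies to any positive degrees $d_1,\ldots,d_p$ and
$a_0\leq\dots\leq a_r$. Split $\{1,\ldots,a_0+\dots+a_r\}$ into sets
$B_0,\ldots,B_r$ with $|B_i|=a_i$. Take variables $c_0$ and
$c=(c_1,\ldots,c_n)$. Put $\hat c_j=c_j$ for $1\leq j\leq m$, and $\hat c_j=0$
for every other integer $j$. Define
\begin{align*}
g_i&=\prod_{\alpha=1}^{d_i}(c_{m+i}-\alpha c_0) &&(1\leq i\leq p),\\
\Theta_{il}&=t^{i(n-l)}\prod_{\alpha\in B_i}(\hat c_{l-i}-\alpha c_0)
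&&(0\leq i\leq r,\ 1\leq l\leq m+r).
\end{align*}
The exponents of $t$ satisfy $0\leq i(n-l)<n^2$.

Let $\Lambda$ be the set of $c\in\Z^n$ such that $1\leq c_{m+i}\leq d_i$ for
all $i$, and $(c_1,\ldots,c_m)\in B_{i_1}\times\dots\times B_{i_m}$ for some
$i_1\leq\dots\leq i_m$. It has $d_1\cdots d_p\,h_m(a_0,\ldots,a_r)$ elements.

\medskip
\noindent{\bf Example.} For a cubic function on a quadric surface we have
$n=3$, $p=r=1$ and $(a_0,a_1)=(1,2)$. With $B_0=\{1\}$ and $c_0=1$, we get
$g_1=(c_3-1)(c_3-2)$ and
$$\Theta=\begin{pmatrix}c_1-1&c_2-1&-1\\
6t^2&t(c_1-2)(c_1-3)&(c_2-2)(c_2-3)\end{pmatrix}.$$
The pair $(c_1,c_2)$ ranges over $(\{1\}\times\{1,2,3\})\cup\{2,3\}^2$. Hence
$|\Lambda|=14=\delta$.

\begin{lemma}\label{lem:start}
For each $c^*\in\Lambda$ there are explicit integers
$\theta_0=0,\theta_1,\ldots,\theta_r$ with the following property. In the
system $g=0$, $\lambda\Theta=0$, substitute $\lambda_i=t^{\theta_i}\lambda_i'$
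with $\lambda'_0=1$. Divide the equation of column $l$ by
$t^{\min_i(\theta_i+i(n-l))}$. For $t=0$ and $c_0=1$, the new system has a
nonsingular rational solution with $c=c^*$.

Adding polynomials divisible by $t^{n^2}$ to the $g_i$ and to the entries of
$\Theta$ does not change this system at $t=0$.
\end{lemma}

\begin{proof}
Let $i_1\leq\dots\leq i_m$ be the indices attached to $c^*$, and put
$J_i=\#\{j:i_j<i\}$. The two increasing sequences
$$l_j=j+i_j\quad(1\leq j\leq m),\qquad l'_i=i+J_i\quad(1\leq i\leq r)$$
partition $\{1,\ldots,m+r\}$. Exactly $i_j$ of the $l'_i$ are smaller than
$l_j$.

Put $\theta_i=\theta_{i-1}+l'_i-n$. From row $i-1$ to row $i$, the exponent
$\theta_i+i(n-l)$ changes by $l'_i-l$. In column $l_j$ it is therefore minimal
only in row $i_j$. In column $l'_i$ it is minimal exactly in rows $i-1$ and
$i$.

Write $\phi_i(T)=\prod_{\alpha\in B_i}(T-\alpha)$. The system at $t=0$ is
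$$g_i=0,\qquad \lambda'_{i_j}\phi_{i_j}(c_j)=0,\qquad
\lambda'_{i-1}\phi_{i-1}(\hat c_{J_i+1})+\lambda'_i\phi_i(\hat c_{J_i})=0 .$$
At $c=c^*$, the definition of $J_i$ gives $\hat c_{J_i+1}\notin B_{i-1}$ and
$\hat c_{J_i}\notin B_i$. So the last equations determine nonzero values of
$\lambda'_1,\ldots,\lambda'_r$ in turn. The Jacobian matrix at this solution
is triangular with nonzero diagonal. The last assertion follows from
$i(n-l)<n^2$.
\end{proof}

The next lemma shows that a perturbation cannot make $c$ large. The ordering
of the row degrees is used here.

\begin{lemma}\label{lem:growth}
Work in the field of Puiseux series at $t_0\neq0$, and put
$\tau=-\nu(t)\in\{0,1\}$. Let $c_0,\ldots,c_n$ be elements of this field, $E$
a matrix over it, and $\gamma$ a real number. Assume that
$$\nu(c_0)\geq\gamma,\qquad\nu(g_i(c_0,c))\geq d_i\gamma,\qquad
\nu(E_{il})\geq a_i\gamma,\qquad
\operatorname{rank}(\Theta(c_0,c)+E)\leq r .$$
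Then $\nu(c)\geq\gamma-8n^5\tau/a_0$.
\end{lemma}

\begin{proof}
If $\nu(c_{m+i})<\gamma$, then $\nu(g_i)=d_i\nu(c_{m+i})<d_i\gamma$, which is
excluded. It remains to treat $c_1,\ldots,c_m$.

For the at most $2n$ indices $1-r\leq j\leq m+r$, put
$\eta_j=\min(\nu(\hat c_j),\gamma)$. Put $\Theta'=\Theta+E$. The hypotheses
give
\begin{equation}\label{eq:entries}
\nu(\Theta'_{i,i+j})\geq a_i\eta_j-n^2\tau\ \text{ always},\qquad
\nu(\Theta'_{i,i+j})\leq a_i\eta_j\ \text{ if }\eta_j<\gamma .
\end{equation}

Let $\Omega=n^2\tau/a_0$. For two indices $j\neq j'$, the real $\sigma$ with
$|(\eta_j+\sigma j)-(\eta_{j'}+\sigma j')|\leq\Omega$ form an interval of
length at most $2\Omega$. There are fewer than $2n^2$ pairs of indices. So for
any $\sigma_0>4n^2\Omega$, some $\sigma\in[0,\sigma_0]$ avoids all these
intervals. Let $j$ minimize $\eta_j+\sigma j$. Then
\begin{equation}\label{eq:gap}
\eta_{j'}-\eta_j>\Omega-\sigma(j'-j)\qquad\text{for all }j'\neq j .
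\end{equation}

Suppose that $\eta_j<\gamma$. Then $1\leq j\leq m$, and we can expand the
minor of $\Theta'$ on the columns $j,\ldots,j+r$. Let $\pi$ be a permutation
of $\{0,\ldots,r\}$ other than the identity. Whenever $\pi(i)\neq i$,
\eqref{eq:entries} and \eqref{eq:gap} give
$$\nu(\Theta'_{i,j+\pi(i)})-\nu(\Theta'_{i,j+i})
>a_i\Omega-n^2\tau-\sigma a_i(\pi(i)-i)\geq-\sigma a_i(\pi(i)-i).$$
The $a_i$ are nondecreasing, so $\sum_ia_i(\pi(i)-i)\leq0$ by the
rearrangement inequality. Hence the diagonal term of the minor, which is
nonzero, has smaller valuation than every other term. The minor is then
nonzero, contrary to the rank hypothesis.

Therefore $\eta_j=\gamma$. Now \eqref{eq:gap} gives
$\eta_{j'}\geq\gamma-2n\sigma_0$ for all $j'$. Let $\sigma_0$ tend to
$4n^2\Omega$.
\end{proof}

\subsection{The homotopy with auxiliary unknowns}\label{sec:A}

Fix an integer $\kappa\geq1$ and put $k=\kappa(\kappa+1)$. In this section,
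$X\lesssim Y$ means
$$X\leq(nD)^{O_\kappa(1)}\,\delta^{O(1/\kappa)}\,Y,$$
where the constant in $O(1/\kappa)$ is absolute. We assume (H1)--(H3), and we
take the start system with the degrees of $\F$ and $M$. Thus
$|\Lambda|=\delta$ and $\Lambda\subset\{1,\ldots,nD\}^n$.

We say that a linear map $H$ \emph{isolates} $c\in\Lambda$ if $Hc\neq Hc'$ for
every other $c'\in\Lambda$.

\begin{lemma}\label{lem:hash}
In $\lesssim\delta$ steps one can construct integer matrices
$H_1,\ldots,H_\kappa$ of size $(\kappa+1)\times n$ with two properties. Each
point of $\Lambda$ is isolated by at least one $H_i$. Each $H_i$ maps
$\Lambda$ into $\{0,\ldots,\beta-1\}^{\kappa+1}$, where
$\beta=O(n^3D^2\delta^{1/\kappa})$.
\end{lemma}

\begin{proof}
Choose a prime $\wp$ with $nD\delta^{1/\kappa}<\wp\leq2nD\delta^{1/\kappa}$.
The rows of the matrices are taken among the $\wp$ forms
$$c\longmapsto\sum_{j=1}^n(\alpha^{j-1}\bmod\wp)\,c_j\qquad(0\leq\alpha<\wp).$$
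Their values on $\Lambda$ are less than $\beta=n^2D\wp$. Two distinct points
of $\Lambda$ are distinct modulo $\wp$, so fewer than $n$ of the forms agree
on them. Hence, given a nonempty set of pairs of distinct points, some form
separates all but a fraction less than $\delta^{-1/\kappa}$ of the pairs.

Let $U_i$ be the set of points isolated by none of $H_1,\ldots,H_i$, with
$U_0=\Lambda$. To build $H_i$, start with the pairs of distinct points in
$U_{i-1}\times\Lambda$. Choose the $\kappa+1$ rows one at a time, each leaving
as few unseparated pairs as possible. If $U_{i-1}$ is nonempty, then
$$|U_i|<|U_{i-1}|\,\delta\cdot\delta^{-(\kappa+1)/\kappa}
=|U_{i-1}|\,\delta^{-1/\kappa}.$$
So $U_\kappa$ is empty.

For each candidate row, the unseparated pairs are counted by sorting the
images of $\Lambda$, without listing the pairs. This takes $k\wp$ sorts in
all, on integers with $(nD)^{O(1)}$ bits.
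\end{proof}

Stack $H_1,\ldots,H_\kappa$ into a $k\times n$ matrix $H$. Let $W$ be the
$(n+k)\times k$ matrix whose row $j$ is $(1,j,\ldots,j^{k-1})$. For new
unknowns $v=(v_1,\ldots,v_k)$, put
$$\mu_j=(Wv)_j+(1-t)j^k\quad(1\leq j\leq n+k),\qquad
R(t)=(1-t)\,WH+t\begin{pmatrix}0\\ \mathrm{Id}_n\end{pmatrix}.$$
Any $k$ rows of $W$ are independent. For $t=0$, no $k+1$ of the $\mu_j$ have a
common zero.

Fix an index $1\leq\iota<n$. Put $\ell_1=x_n$, $\ell_2=x_\iota$, and
$\ell_j=0$ for $j\geq3$. With $c_0=(1-t)y_0(x)$, the homotopy is
\begin{align}
y_j(x)\,\mu_j&=t\,(R(t)c)_j+t^2(1-t)\,\ell_j(x)&&(1\leq j\leq n+k),
\label{eq:A1}\\
g_i(c_0,c)+t^{n^2}f_i^h(x)&=0&&(1\leq i\leq p),\label{eq:A2}\\
\lambda\bigl(\Theta(c_0,c)+t^{n^2}M^h(x)\bigr)&=0 .\label{eq:A3}
\end{align}
The unknowns are $x$, $v$, $c$ and $\lambda\in\PP^r$. The system is preserved
when $(x,c)$ is multiplied by a scalar $\varpi\neq0$ and each $\lambda_i$ by
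$\varpi^{-a_i}$. We normalize by $y_0(x)=1$, which makes the system square.
Let $\cA$ be the reduced coordinate ring, over $\Q(t)$, of its set of isolated
solutions.

For a $k$-subset $S$ of $\{1,\ldots,n+k\}$, define $x_S$ by $y_0=1$ and
$y_j=0$ for $j\notin S$. Define $v_S$ by $\mu_j=0$ for $j\in S$, at $t=0$.

\begin{lemma}\label{lem:zero}
The algebra $\cA$ has dimension $\Delta=\binom{n+k}{k}\delta$. Its branches at
$0$ map into $\Q((t))$ and are indexed by the pairs $(S,c^*)$ with
$c^*\in\Lambda$. On the branch $(S,c^*)$, the vector $(x,v,c)$ consists of
power series and has value $(x_S,v_S,c^*)$.
\end{lemma}

\begin{proof}
Rescale \eqref{eq:A3} as in Lemma~\ref{lem:start}. At $t=0$ the system splits
into two independent parts. One is the system of Lemma~\ref{lem:start}, in
$(c,\lambda')$. The other is $y_j(x)\mu_j=0$, in $(x,v)$. At $(x_S,v_S)$
exactly one factor of each of these products vanishes. The vanishing factors
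have independent differentials, so this solution is nonsingular. Hensel's
lemma now gives $\binom{n+k}{k}\delta$ distinct nonsingular solutions over
$\Q((t))$.

We show that there is no other isolated solution. Homogenize $v$ with a
variable $v_0$, and put $\cL=\cO(1,1)$ on $\PP^n\times\PP^k$. Since $R(1)$ has
rank $n$, so does $R(t)$ over $\Q(t)$. Thus \eqref{eq:A1} amounts to
expressions of $c_1,\ldots,c_n$ as sections of $\cL$, together with $k$
equations that are sections of $\cL$. After multiplication by $v_0$, both
$c_0$ and the $x_i$ are sections of $\cL$ too. Lemma~\ref{lem:bez} applies
with $(\cL^{n+k})=\binom{n+k}{k}$, and gives the upper bound
$\binom{n+k}{k}\delta$.
\end{proof}

The coordinates $x$ and $c$ may have many poles, but $v$ does not.

\begin{lemma}\label{lem:poles}
All the $v_i$ and all the $\mu_j$ lie in $\cO_{9n^5}$.
\end{lemma}

\begin{proof}
The branches at $0$ are covered by Lemma~\ref{lem:zero}. Take a branch at
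$t_0\neq0$, put $\tau=-\nu(t)$, and rescale $(x,c)$ so that $\nu(x)=0$. This
does not change $v$. By \eqref{eq:A2} and \eqref{eq:A3},
Lemma~\ref{lem:growth} applies with $\gamma=-n^2\tau$ and $E=t^{n^2}M^h(x)$.
It gives $\nu(c)\geq-(n^2+8n^5)\tau$. So the right side of \eqref{eq:A1} has
valuation at least $-9n^5\tau$.

Any $n+1$ of the forms $y_j$ span all linear forms. Hence $\nu(y_j(x))=0$ for
at least $k$ indices $j\in\{1,\ldots,n+k\}$. For these indices,
$\nu(\mu_j)\geq-9n^5\tau$. The corresponding rows of $W$ have rank $k$, so the
same bound holds for $v$, and then for every $\mu_j$.
\end{proof}

\begin{lemma}\label{lem:one}
The branches at $1$ on which $v$ has value $0$ are in bijection with $Z$. On
the branch of $\xi\in Z$, the elements $\mu_1/(1-t)$ and $\mu_2/(1-t)$ have
nonnegative valuation, and their values are $\xi_n$ and $\xi_\iota/\xi_n$.
\end{lemma}

\begin{proof}
Each $\xi\in Z$ gives a solution $P_\xi$ at $t=1$, with
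$x=(1,\xi)/y_0(1,\xi)$, $v=0$, $c=0$ and $\lambda M^h(x)=0$. We check that it
is nonsingular. At $P_\xi$, the derivatives of \eqref{eq:A1} with respect to
$(x,\lambda)$ vanish. Its Jacobian matrix with respect to $(v,c)$ is block
triangular. The diagonal blocks are $-\mathrm{Id}_n$ and the first $k$ rows of
$W$ multiplied by $y_1(x),\ldots,y_k(x)$, so it is invertible by (H3). The
Jacobian matrix of \eqref{eq:A2} and \eqref{eq:A3} with respect to
$(x,\lambda)$ is that of \eqref{eq:lag} in the chart $y_0=1$. It is invertible
by (H2). By Hensel's lemma, exactly one branch at $1$ specializes to $P_\xi$.

Conversely, take a branch at $1$ with $\nu(v)>0$. Rescale so that $\nu(x)=0$
and $\nu(\lambda)=0$. By \eqref{eq:A1}, $\nu(R(t)c)>0$. As $R(1)$ has rank
$n$, this gives $\nu(c)>0$. Also $\nu(c_0)>0$. The $g_i$ and the entries of
$\Theta$ are forms of positive degree in $(c_0,c)$, so they have value $0$.
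The value of $(x,\lambda)$ therefore satisfies $\F^h=0$ and $\lambda M^h=0$.
By (H1), the value of $x$ is proportional to $(1,\xi)$ for some $\xi\in Z$. By
(H3), $y_0$ does not vanish there, so the rescaling of $x$ was by a unit. The
branch thus specializes to $P_\xi$.

Finally, for $j=1,2$, equation \eqref{eq:A1} reads
$$y_j(x)\,\frac{\mu_j}{1-t}=t\,(WHc)_j+t^2\ell_j(x).$$
On this branch $\mu_j/(1-t)$ therefore has value $\ell_j(1,\xi)/y_j(1,\xi)$.
\end{proof}

\begin{lemma}\label{lem:interp}
There is an integer $\rho$ with $9n^5\leq\rho\lesssim1$ and the following
property. Given the expansion of $v$ at precision $\Pi+1$, an interpolation as
in (T1) can be performed with $\lesssim\Pi^2\delta$ operations.
\end{lemma}

\begin{proof}
Let $W_S$ consist of the rows of $W$ with index in $S$. Put
$$\pi_S=\prod_{j\notin S}\frac{\mu_j}{(Wv_S)_j+j^k},\qquad
w^S=\frac{\pi_S}{t}\,W_S^{-1}\bigl(y_j(x_S)\,\mu_j\bigr)_{j\in S}\in\cA^k .$$
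On a branch $(S',c^*)$ with $S'\neq S$, some factor of $\pi_S$ has value $0$.
There $\pi_S$ is divisible by $t$, and $w^S$ has no pole.

On the branch $(S,c^*)$, the value of $\pi_S$ is $1$, and \eqref{eq:A1} gives
$$y_j(x_S)\,\mu_j\equiv t\,(WHc^*)_j\pmod{t^2}\qquad(j\in S).$$
So $w^S$ has no pole there either, and its value is $Hc^*$. By
Lemma~\ref{lem:poles}, $\pi_S$ and the entries of $w^S$ lie in $\cO_{18n^6}$.
Split $w^S$ into blocks $w^S_1,\ldots,w^S_\kappa$ of length $\kappa+1$. The
value of $w_i^S$ on $(S,c^*)$ is $H_ic^*$.

Let rational values $\alpha(S,c^*)$ be prescribed. Assign each
$c^*\in\Lambda$ to one index $i$ such that $H_i$ isolates it. Let $\Phi_{S,i}$
be the polynomial in $\kappa+1$ variables, of partial degrees less than
$\beta$, with the following values on $\{0,\ldots,\beta-1\}^{\kappa+1}$. It
equals $\alpha(S,c^*)$ at $H_ic^*$ when $c^*$ is assigned to $i$, and $0$ at
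all other nodes. By isolation, it vanishes at $H_ic^*$ when $c^*$ is not
assigned to $i$. Hence
$$I=\sum_S\pi_S\sum_{i=1}^\kappa\Phi_{S,i}(w_i^S)$$
has the prescribed values. It lies in $\cO_\rho$ with
$\rho=18n^6(\kappa+1)\beta\lesssim1$.

There are $\kappa\binom{n+k}{k}\lesssim1$ polynomials $\Phi_{S,i}$. Each has
$\beta^{\kappa+1}\lesssim\delta$ coefficients, which are found with
$\lesssim\delta$ operations by interpolating one variable at a time. Each is
evaluated at $\Delta\lesssim\delta$ points over $\Q[t]/(t^\Pi)$. By
Proposition~\ref{prop:eval}(i) with $\eps=1/\kappa$, this takes
$\lesssim\Pi^2\delta$ operations.
\end{proof}

\begin{proposition}\label{prop:A}
For every $\eps>0$ there are constants $k$ and $C$ such that, under
(H1)--(H3), the reduced lexicographical basis of the vanishing ideal of $Z$
can be computed deterministically with
$$(nD)^C\min\{N\delta^{1+\eps},\ C^n(N+\delta)^{1+\eps}\}$$
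operations. If $(q,\F)$ is given by a division-free straight-line program of
length $L$, then $(nD)^CL\,\delta^{1+\eps}$ operations suffice.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:transport} to $\cA$, with $z=\mu_1$ and
$z'=\mu_2$. Its hypotheses hold by Lemmas~\ref{lem:zero}--\ref{lem:interp},
and $\Pi\lesssim1$. It returns $\sum_\xi\xi_n^j$ and
$\sum_\xi\xi_\iota\xi_n^{j-1}$ for $j\leq\Delta$. We do this for each
$\iota<n$ and conclude with Lemma~\ref{lem:sums}. Once the expansions of $v$
at precision $\Pi+1$ are known, all of this costs $\lesssim\delta$.

To find these expansions, write the rescaled system of a branch as $\Psi=0$,
in the unknowns $\mathbf u=(x,v,c,\lambda')$. Let $J$ be its Jacobian matrix
at the start point, for $t=0$. It does not depend on the input coefficients.
Each step $\mathbf u\leftarrow\mathbf u-J^{-1}\Psi(\mathbf u)$ gains one unit
of precision. We run $\Pi$ steps on all the branches together.

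Apart from $\lesssim\delta$ operations, a step evaluates the $O(n^2)$
polynomials $f_i^h$ and $M^h_{il}$ at $\Delta$ points over
$\Q[t]/(t^{\Pi+1})$. Term by term, this costs $\lesssim N\delta$. With
Proposition~\ref{prop:eval}(iii) it costs
$\lesssim 2^{O_\kappa(n)}(N+\delta)^{1+1/\kappa}$, because
$\binom{n+1+D}{n+1}\leq(D+1)N$. With a straight-line program it costs
$\lesssim L\delta$, because differentiation and homogenization multiply the
length by $(nD)^{O(1)}$.

It remains to take for $\kappa$ a large multiple of $\lceil1/\eps\rceil$.
\end{proof}

\subsection{A bounded number of variables}

For small $n$, the factor $D^C$ in Proposition~\ref{prop:A} is too large. A
simpler homotopy avoids it.

\begin{proposition}\label{prop:B}
Fix $n$ and $\eps>0$. Under (H1)--(H3), the reduced lexicographical basis of
the vanishing ideal of $Z$ can be computed deterministically with
$O(D^{(1+\eps)n})$ operations.
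\end{proposition}

\begin{proof}
Take the start system for the degrees $d_i+D$ and $a_i+D$. Put $c_0=1$ and
$c=x=(x_1,\ldots,x_n)$, and consider
$$(1-t)g(x)+t^{n^2}\F(x)=0,\qquad
\lambda\bigl((1-t)\Theta(x)+t^{n^2}M(x)\bigr)=0 .$$
By Lemma~\ref{lem:start} and Hensel's lemma, each point of
$\Lambda\subset\{1,\ldots,2nD\}^n$ lifts to a nonsingular solution over
$\Q((t))$, with $x\in\Q[[t]]^n$. By Lemma~\ref{lem:bez} on $\PP^n$, there is
no other isolated solution. The algebra $\cA$ of these solutions has dimension
$\Delta=|\Lambda|=O(D^n)$.

\emph{Poles.} Take a branch at $t_0\neq0$. Put $\tau=-\nu(t)$ and
$\omega=-\nu(t^{n^2}/(1-t))$. Thus $\omega=1$ at $1$, $\omega=n^2-1$ at
$\infty$, and $\omega=0$ elsewhere. We claim that
\begin{equation}\label{eq:B}
\nu(x)\geq-(\omega+16n^5\tau)/D .
\end{equation}
We may assume that $\nu(x)\leq-\omega/D$. Put $\gamma=(\nu(x)-\omega/D)/2\leq0$.
For a polynomial $f$ of degree at most $d\leq D$, we have
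$$\nu\bigl(t^{n^2}f(x)/(1-t)\bigr)\geq d\,\nu(x)-\omega\geq(d+D)\gamma .$$
Lemma~\ref{lem:growth} then gives $\nu(x)\geq\gamma-8n^5\tau/D$, which is
\eqref{eq:B}.

It follows that $(1-t)^s\Phi(x)\in\cO_{18n^5s}$ for every polynomial $\Phi$
over $\Q$ of total degree at most $sD$. Put $\rho=36n^7$.

\emph{Interpolation.} Interpolate the prescribed values on the grid
$\{1,\ldots,2nD\}^n$ by a polynomial $\Phi$ of partial degrees less than
$2nD$, with value $0$ outside $\Lambda$. Then $(1-t)^{2n^2}\Phi(x)$ lies in
$\cO_\rho$ and has these values. This gives (T1).

\emph{Selection.} Take $v_j=(1-t)x_j^D$ for $1\leq j\leq n$, together with
$z=(1-t)x_n$ and $z'=(1-t)x_\iota$. A branch at $1$ is selected exactly when
$\nu(x)>-1/D$.

Suppose that $-1/D<\nu(x)<0$. Then
$$\nu((1-t)g_i)\geq1+(d_i+D)\nu(x)>d_i\,\nu(x),$$
and likewise $\nu((1-t)\Theta_{il})>a_i\,\nu(x)$. Choose $\varpi$ with
$\nu(\varpi)=\nu(x)$. Divide equation $i$ by $\varpi^{d_i}$ and row $i$ of the
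matrix by $\varpi^{a_i}$, and take values. The value of $(1,x)/\varpi$ then
contradicts (H1).

So the selected branches are those with $\nu(x)\geq0$. They specialize to
solutions of \eqref{eq:lag}. By (H2) and Hensel's lemma, they are in bijection
with $Z$. Proposition~\ref{prop:transport}, applied for each $\iota<n$,
therefore gives the sums of Lemma~\ref{lem:sums}.

\emph{Cost.} Here $\Pi=O(D^{n/\kappa})$. The expansions are computed as in the
proof of Proposition~\ref{prop:A}. Each lifting step and each interpolation
involves a bounded number of polynomials of degree $O(D)$ in $n$ variables. By
fast univariate interpolation and Proposition~\ref{prop:eval}(i), each costs
$O(\Pi^2D^{n(1+1/\kappa)})$. The total is $O(D^{n(1+4/\kappa)})$, and we take
$\kappa\geq4/\eps$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gen}, Propositions~\ref{prop:A} and~\ref{prop:B} apply to a
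generic system and return the basis of $\Icrit(q,\F)$. Let $C_1$ be the
constant of Proposition~\ref{prop:A} for $\eps/2$, and put
$n_0=\lceil2C_1/\eps\rceil$.

If $n\geq n_0$, then $N\geq D^{n_0}/n_0!$, so $D^{C_1}=O(N^{\eps/2})$. Both
bounds then follow from Proposition~\ref{prop:A}. If $n<n_0$, then
$D^n\leq n_0!\,N$, and Proposition~\ref{prop:B} gives $O(N^{1+\eps})$. Since
$n\geq2$, constant factors are absorbed by increasing $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may assume that $\eps\leq1$. Apply Theorem~\ref{thm:main} with $\eps/4$,
and let $C_0$ be its constant. We use two elementary bounds:
$$\delta\geq d_1\cdots d_p(D-1)^{n-p}=G^n,\qquad
N=\prod_{j=1}^n(1+D/j)\geq(1+D/n)^n .$$
If $D\geq3$, then $\delta\geq2^n$, so any fixed power of $n$ is
$O(\delta^{\eps/4})$.

(b) Here $N=O(n^2)$, and we use the first bound of the theorem.

(c) In both cases $N+\delta\geq C^n$. For large $C$ this gives
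$C_0^n\leq(N+\delta)^{\eps/4}$, and we use the second bound.

(a) Suppose that $3\leq D\leq n/C$. For large $C$ we have
$$N\leq(3+3n/D)^D\leq(3+3C)^{n/C}\leq2^{\eps n/4}\leq\delta^{\eps/4},$$
and we use the first bound.

Suppose now that $d_1=\dots=d_p=D\geq3$, so that $G\geq D-1$. Since
$1+D/j\leq D-1$ for $j\geq3$, we have $N\leq\frac52(D-1)^n\leq\frac52\delta$.
If $D>C+1$, we conclude by (c). Otherwise $N\leq(n+1)^{C+1}$, and we use the
first bound.

(d) We have $\delta\leq\binom npD^p(D-1)^{n-p}\leq(2D-1)^n$ and
$N\leq(D+1)^n\leq(2D-1)^n$. If $(2D-1)^{\eps/4}\geq C_0$, we use the second
bound. Otherwise $D$ is bounded, $N$ is polynomial in $n$, and we use the
first bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:eval}}\label{sec:eval}

We move the points to a grid, one group of coordinates at a time. To make the
required interpolations solvable, we expand around the grid, in the manner of
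Strassen's elimination of divisions \cite{Str}. Fix an integer
$\kappa\geq6/\eps$. Below, $C$ denotes constants that depend only on $\kappa$.

\begin{proof}[Proof of (i)]
Put $b=\lceil\beta^{1/\kappa}\rceil$ and $Q=b^s\leq2^s\beta^{s/\kappa}$. Call
the variables $T_1,\ldots,T_s$. As in \cite{KU}, introduce a variable for each
power $T_i^{b^j}$ with $0\leq j<\kappa$. The input becomes a polynomial $F$ of
partial degrees less than $b$, in $\kappa$ groups
$\mathbf T_1,\ldots,\mathbf T_\kappa$ of $s$ variables each.

We treat the points in batches of $Q^\kappa$, repeating points if necessary.
It suffices to handle one batch with $C^sQ^{\kappa+6}$ operations, since the
total is then at most $C^sQ^6(Q^\kappa+P)$.

Index the points $\zeta_g\in\cR^{s\kappa}$ of a batch by the nodes $g$ of the
grid $\{1,\ldots,b\}^{s\kappa}$. Put
$$\cR'=\cR[\vartheta]/(\vartheta^{s\kappa b}),\qquad
\zeta_g(\vartheta)=g+\vartheta(\zeta_g-g).$$
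Since $\deg F<s\kappa b$, the value $F(\zeta_g)$ is the sum of the
coefficients of $F(\zeta_g(\vartheta))\in\cR'$.

For $0\leq j\leq\kappa$, consider the points whose first $j$ groups of
coordinates come from $\zeta_g(\vartheta)$, and whose other groups come from
$g$. Let $E_j$ be the evaluation map at these points. We want $E_\kappa(F)$.
Let $\cV_i$ be the module of polynomials over $\cR'$ with partial degrees at
most $i(b-1)$.

On $\cV_1$, the map $E_0$ is bijective and $E_j\equiv E_0$ modulo $\vartheta$.
So for any vector $\mathbf y$, the equation $E_j(U)=\mathbf y$ has a solution
$U\in\cV_1$. It is found from $U=0$ by $s\kappa b$ iterations of
\begin{equation}\label{eq:iter}
U\leftarrow U+E_0^{-1}(\mathbf y-E_j(U)),
\end{equation}
because each iteration raises the $\vartheta$-adic order of the residual.

Let $1\leq j\leq\kappa$, and let $\mathfrak m$ be a monomial in $\mathbf T_j$
with partial degrees at most $\kappa(b-1)$. Define $U_{j,\mathfrak m}\in\cV_1$
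by $E_{j-1}(U_{j,\mathfrak m})=E_j(\mathfrak m)$. Take $\Phi\in\cV_i$ with
$i\leq\kappa$, and write $\Phi=\sum_{\mathfrak m}\Phi_{\mathfrak m}\mathfrak m$
with each $\Phi_{\mathfrak m}$ free of $\mathbf T_j$. The maps $E_j$ and
$E_{j-1}$ are multiplicative and agree on $\Phi_{\mathfrak m}$. Hence
\begin{equation}\label{eq:step}
E_j(\Phi)=E_{j-1}\Bigl(\sum_{\mathfrak m}\Phi_{\mathfrak m}U_{j,\mathfrak m}\Bigr),
\qquad \sum_{\mathfrak m}\Phi_{\mathfrak m}U_{j,\mathfrak m}\in\cV_{i+1}.
\end{equation}

Suppose that the $U_{j',\mathfrak m}$ are known for all $j'\leq j$. To apply
$E_j$ to an element of $\cV_1$, use \eqref{eq:step} $j$ times, and evaluate
the resulting element of $\cV_{j+1}$ on the grid. This takes $C^sQ$ products
of polynomials. By Kronecker substitution, each is a univariate product of
length at most $((\kappa+1)b)^{s\kappa}\leq C^sQ^\kappa$. Evaluation and
interpolation on the grid are done one variable at a time. In all, one
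application of $E_j$ or of $E_0^{-1}$ takes $C^sQ^{\kappa+2}$ operations in
$\cR'$.

We compute the $U_{j,\mathfrak m}$ for $j=1,\ldots,\kappa$ in this order, using
\eqref{eq:iter} for $E_{j-1}$. There are $C^sQ$ of them, and each needs at
most $C^sQ$ iterations. We then compute $E_\kappa(F)$. This makes
$C^sQ^{\kappa+4}$ operations in $\cR'$, each of which costs $C^sQ^2$
operations in $\cR$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
The $U_{j,\mathfrak m}$ depend only on the points. Once they are known, and
with the bilinear multiplication algorithm of \cite{CK}, the rest of the
computation is an $\cR$-linear program in the coefficients of $F$. Reversing
this program computes the transposed map. The cost is the same up to a
constant factor and the number of inputs and outputs
\cite[Thm.~13.20]{BCS}. This proves (ii).

For (iii), put $\beta=\lceil D/s\rceil$ and write
$F=\sum_\alpha T^{\beta\alpha}F_\alpha$, where each $F_\alpha$ has partial
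degrees less than $\beta$. Only multi-indices with $|\alpha|\leq s$ occur, and
there are at most $4^s$ of them. Apply (i) to each $F_\alpha$, and use
$\beta^s\leq(1+D/s)^s\leq\binom{s+D}{s}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real
Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{BFSS} A.~Bostan, P.~Flajolet, B.~Salvy and \'E.~Schost. Fast
computation of special resultants. \emph{J. Symbolic Comput.} 41, 2006.

\bibitem{BSS} A.~Bostan, B.~Salvy and \'E.~Schost. Fast algorithms for
zero-dimensional polynomial systems using duality. \emph{Appl. Algebra Engrg.
Comm. Comput.} 14, 2003.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Can} J.~Canny. Generalised characteristic polynomials. \emph{J.
Symbolic Comput.} 9, 1990.

\bibitem{CK} D.~G.~Cantor and E.~Kaltofen. On fast multiplication of
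polynomials over arbitrary algebras. \emph{Acta Inform.} 28, 1991.

\bibitem{CW} J.~L.~Carter and M.~N.~Wegman. Universal classes of hash
functions. \emph{J. Comput. System Sci.} 18, 1979.

\bibitem{FSS} J.-C.~Faug\`ere, M.~Safey El Din and P.-J.~Spaenlehauer.
Critical points and Gr\"obner bases: the unmixed case. \emph{Proc. ISSAC},
2012.

\bibitem{Ful} W.~Fulton. \emph{Intersection Theory}, 2nd ed. Springer, 1998.

\bibitem{GG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra},
3rd ed. Cambridge University Press, 2013.

\bibitem{GLS} M.~Giusti, G.~Lecerf and B.~Salvy. A Gr\"obner free alternative
for polynomial system solving. \emph{J. Complexity} 17, 2001.

\bibitem{GNS} S.~Gopalakrishnan, V.~Neiger and M.~Safey El Din. Optimized
Gr\"obner basis algorithms for maximal determinantal ideals and critical point
computations. \emph{Proc. ISSAC}, 2024. arXiv:2402.07353.

\bibitem{HSSV} J.~D.~Hauenstein, M.~Safey El Din, \'E.~Schost and T.~X.~Vu.
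Solving determinantal systems using homotopy techniques. \emph{J. Symbolic
Comput.} 104, 2021. Numbering as in arXiv:1802.10409.

\bibitem{HL} J.~van der Hoeven and G.~Lecerf. On the complexity exponent of
polynomial system solving. \emph{Found. Comput. Math.} 21, 2021.

\bibitem{HL2} J.~van der Hoeven and G.~Lecerf. Fast computation of generic
bivariate resultants. \emph{J. Complexity} 62, 2021.

\bibitem{HS} B.~Huber and B.~Sturmfels. A polyhedral method for solving sparse
polynomial systems. \emph{Math. Comp.} 64, 1995.

\bibitem{JMSW} G.~Jeronimo, G.~Matera, P.~Solern\'o and A.~Waissbein.
Deformation techniques for sparse systems. \emph{Found. Comput. Math.} 9,
2009.

\bibitem{KU} K.~S.~Kedlaya and C.~Umans. Fast polynomial factorization and
modular composition. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{Mon} P.~L.~Montgomery. Modular multiplication without trial division.
\emph{Math. Comp.} 44, 1985.

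\bibitem{MS} A.~Morgan and A.~Sommese. A homotopy for solving general
polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math.
Comput.} 24, 1987.

\bibitem{NSSV} V.~Neiger, B.~Salvy, \'E.~Schost and G.~Villard. Faster modular
composition using two relation matrices. arXiv:2601.17422, 2026.

\bibitem{NR} J.~Nie and K.~Ranestad. Algebraic degree of polynomial
optimization. \emph{SIAM J. Optim.} 20, 2009.

\bibitem{Rou} F.~Rouillier. Solving zero-dimensional systems through the
rational univariate representation. \emph{Appl. Algebra Engrg. Comm. Comput.}
9, 1999.

\bibitem{SSc} M.~Safey El Din and \'E.~Schost. Bit complexity for
multi-homogeneous polynomial system solving. Application to polynomial
minimization. \emph{J. Symbolic Comput.} 87, 2018. arXiv:1605.07433.

\bibitem{SSp} M.~Safey El Din and P.-J.~Spaenlehauer. Critical point
computations on smooth varieties: degree and complexity bounds. \emph{Proc.
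ISSAC}, 2016. arXiv:1605.02518.

\bibitem{Sho} V.~Shoup. Fast construction of irreducible polynomials over
finite fields. \emph{J. Symbolic Comput.} 17, 1994.

\bibitem{Spa} P.-J.~Spaenlehauer. On the complexity of computing critical
points with Gr\"obner bases. \emph{SIAM J. Optim.} 24, 2014.

\bibitem{Str} V.~Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew.
Math.} 264, 1973.

\bibitem{Vil} G.~Villard. Elimination ideal and bivariate resultant over
finite fields. \emph{Proc. ISSAC}, 2023. arXiv:2302.08891.

\end{thebibliography}

\end{document}
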